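# Limits of Node Removal in Uncapacitated Networks with Independent Random Arc Costs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing transshipment nodes from an uncapacitated recourse network can change its expected cost. We ask how large the change must be when the original and the reduced network both have independent, nonnegative arc costs, and one relative error bound must cover all feasible supplies and demands at $k$ terminals. If only the terminals are kept, the best worst-case factor is $2^k$, up to a polynomial in $k$. With $n\le k^2$ nodes, its logarithm is $k^2/n$, up to logarithmic factors. From $4k^2$ nodes all the way to $2^{k/8}$ nodes, it stays between $\Omega(k/\log k)$ and $k-1$. Finally, $O(k^42^k/\varepsilon^2)$ nodes give the factor $1+\varepsilon$. The lower bounds allow the reduced network any topology and any cost distributions.

*Subject classifications:* Programming, stochastic: preprocessing. Networks: reductions, lower bounds.

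---

Methods for two-stage stochastic programs solve the second stage many times, so it pays to shrink that stage beforehand. If it is an uncapacitated network with fixed costs, the transshipment nodes can be removed without loss by passing to shortest-path distances. With random costs these distances become dependent. Wallace and Wets [16, Section 4] treat the new arc costs as independent and accept an error. Their procedure Reduce yields two networks without transshipment nodes, which bound the expected cost from below and from above.

They give no estimate of the ratio between the two bounds, and it can be arbitrarily large. Join two terminals by two disjoint two-arc paths. On each path, let the first arc cost 0 and let the second cost 1 with probability $p$ and 0 otherwise. The expected distance is $p^2$, while their upper bound is $p$. This paper determines how well *any* procedure of this kind can do, including procedures that keep some transshipment nodes or invent new ones.

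By a *network* we mean a finite directed graph without capacities, whose arc costs $d(e)$ are independent and nonnegative, with finite means. Parallel arcs are allowed. There is a set $T$ of $k$ *terminals*, and all other nodes are transshipment nodes. An external flow is a vector $\beta\in\mathbb R^T$ with sum zero, whose positive entries are supplies. Let $Q(\beta,d)$ be the minimum cost of meeting $\beta$ in the network $G$, and let

$$\mathcal E_G(\beta)=E\,[Q(\beta,d)].$$

**Definition.** A network $H$ with the same terminals is a *$\rho$-reduction* of $G$ if

$$\mathcal E_H(\beta)\le \mathcal E_G(\beta)\le\rho\,\mathcal E_H(\beta)\qquad\text{for every }\beta\text{ feasible in }G.$$

Let $\rho(k,n)$ be the infimum of those $\rho$ for which every network with $k$ terminals has a $\rho$-reduction with at most $n$ nodes.

Multiplying the costs of $H$ by $\rho$ gives an upper bounding network. Hence $\rho(k,n)$ is also the best ratio that can be guaranteed for a pair of bounding networks. The inequalities carry over to the expected second-stage cost whenever $\beta$ is determined by a feasible first-stage decision and by random data independent of the costs. Reduce works with $n=k$.

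Table I lists our results. Throughout, $k$ is sufficiently large, $c$ and $C$ are positive absolute constants, and logarithms are to base 2.

**Table I. The best worst-case factor**

| Nodes allowed | Lower bound on $\rho(k,n)$ | Upper bound on $\rho(k,n)$ |
|---|---|---|
| $n=k$ | $2^k/k^7$ | $2^k$ |
| $k\le n\le k^2$ | $2^{ck^2/n}$ | $2^{Ck^2(\log k)^2/n}$ |
| $4k^2\le n\le 2^{k/8}$ | $ck/\log k$ | $k-1$ |
| $n\ge Ck^42^k/\varepsilon^2$, with $0<\varepsilon\le1$ | $1$ | $1+\varepsilon$ |

Thus complete node removal forces an exponential error, and quadratically many nodes bring the error down to linear. Further nodes then gain at most a logarithmic factor until their number is exponential.

The examples behind the lower bounds have size polynomial in $n$ and integer costs between 0 and $k$. Every random cost in them is a fair choice between two values. The errors are relative ones, and they occur at external flows whose expected cost is very small. The upper bounds are existence results that use huge costs with tiny probabilities. Their role is to show that the lower bounds are nearly sharp, and we do not propose them as algorithms.

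We know of no earlier nontrivial bound on $\rho(k,n)$ in either direction. Bounds related to those of [16] were given for path problems by Kamburowski [10] and Dodin [5]. For deterministic capacities, exact reductions were introduced by Hagerup et al. [8] and approximate ones by Moitra [15]. Lower bounds in that setting include those of Krauthgamer and Rika [12] and of Chen, Tan and Yang [3]. Closest in spirit is the work of Gladkov and Zimin [7], who show that independent bond percolation cannot simulate site percolation. Sections 3 and 4 are also related to the approximation of directed distances by 0–1 distances, studied by Mémoli, Sidiropoulos and Sridhar [14].

Section 1 builds the example networks. Sections 2 and 3 prove the lower bounds, and Section 4 proves the upper bounds.

An arc *leaves* a node set $W$ if its tail is in $W$ and its head is not. We write $\operatorname{dist}(a,b)$ for the shortest-path distance, and $\operatorname{dist}(A,B)$ for its minimum over $a\in A$, $b\in B$. The unit vector at $v$ is $\chi_v$, and $\beta(Y)=\sum_{v\in Y}\beta(v)$. A *table* is a finite nonnegative function $g(a,b)$ that vanishes for $a=b$ and obeys the triangle inequality. We regard a table as a complete network with fixed costs.

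## 1. A Network That Stores Many Tables

We first show that external flows can be used to turn arcs around. For a set $S$ of ordered pairs, let $\operatorname{dist}^S$ be the distance after adding an arc $(v,u)$ of cost 0 for every $(u,v)\in S$. For a table $g$, define $g^S$ in the same way.

**Proposition 1.** *Fix the costs, and let $S$ consist of pairs of terminals at distance zero. For terminals $a,b$, the external flow*

$$\beta=\chi_a-\chi_b+\sum_{(u,v)\in S}(\chi_u-\chi_v)$$

*has $Q(\beta,d)=\operatorname{dist}^S(a,b)$.*

**Proof.** Take a simple shortest path from $a$ to $b$ in the enlarged network. Send one unit along each of its original arcs. For every $(u,v)\in S$ whose added arc is not on the path, send one unit from $u$ to $v$ at no cost. This meets $\beta$ at cost $\operatorname{dist}^S(a,b)$.

Conversely, take a flow that meets $\beta$ and put one unit on every added arc. The result is a unit flow from $a$ to $b$ of the same cost. ■

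Fix $n\ge k$ and put $\varepsilon_0=2^{-5n^3}$. Split $T$ into sets $I$ and $U$, where $r=|I|$ is even and positive, and where $U$ contains two special nodes $s$ and $t$. An *address* is a subset of $I$ of size $r/2$.

Let $L\le k$ be a positive integer and let $\Theta$ be a nonempty set of addresses. For each $z\in\Theta$, let $g_z$ be a table on $U$ with values in $\{0,\dots,L\}$ such that

$$g_z(v,s)=g_z(t,v)=0\qquad\text{for all }v\in U.$$

Put $g_z=0$ for the addresses outside $\Theta$. Let $Z_0$ be the set of pairs of distinct nodes of $U$ on which every $g_z$ vanishes. The network $G$ is built as follows.

```
procedure Store;
begin
  add the arc (s,t) with cost L;
  for all (a,b) in Z0 do add (a,b) with cost 0;
  for all v in I do add (v,s) and (t,v) with cost 0;
  for all z in Θ do                            (* block z *)
    for all a,b in U with a ≠ b do begin
      create transshipment nodes w and w';
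      add (a,w) with cost g_z(a,b), and (w',b) with cost 0;
      for all v in I\z do add (v,w) with cost 0;
      for all v in z do add (w',v) with cost 0;
      add ⌈log(k²L/ε0)⌉ parallel arcs (w,w'),
        each costing 0 or L with probability 1/2;
    end;
end;
```

The network has $O(|\Theta|k^2n^3)$ arcs. Any terminal reaches any other through $(s,t)$ at cost at most $L$, so every external flow is feasible.

Call each bundle of parallel arcs $(w,w')$ a *switch*. It *fails* if all its arcs cost $L$, which happens with probability $p\le\varepsilon_0/(k^2L)$. For an address $z$, let

$$S_z=\{(v,s):v\in z\}\cup\{(t,v):v\in I\setminus z\}.$$

**Proposition 2.** *Suppose $G$ has a $\rho$-reduction with at most $n$ nodes. After its costs are multiplied by a suitable constant, this reduction $H$ has the following properties. The pairs in $Z_0$ and in every $S_z$ are almost surely at distance zero. For every address $z$, every $S\subseteq Z_0$ and all $a,b\in U$,*

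$$\frac{g_z^S(a,b)-\varepsilon_0}{\rho}\ \le\ E\operatorname{dist}_H^{S_z\cup S}(a,b)\ \le\ g_z^S(a,b)+\varepsilon_0. \tag{1}$$

**Proof.** Each pair $(u,v)$ in the first assertion has $\mathcal E_G(\chi_u-\chi_v)=0$, so the same holds in the reduction. Proposition 1 therefore applies to both networks. Let $K=|U|(|U|-1)$ and $\gamma=p^{K(|\Theta|-1)}$. It suffices to show that

$$\bigl|\gamma^{-1}E\operatorname{dist}_G^{S_z\cup S}(a,b)-g_z^S(a,b)\bigr|\le\varepsilon_0,$$

and then to multiply the costs of the reduction by $\gamma^{-1}$.

Suppose a switch $(w,w')$ works in some block $z'\ne z$. Choose $v\in z\setminus z'$ and $v'\in z'\setminus z$. The walk $a,s,v,w,w',v',t,b$ then costs nothing. Hence the distance is zero unless every switch outside block $z$ fails. If $z\notin\Theta$, the expected distance is therefore at most $Lp^{K|\Theta|}\le\gamma\varepsilon_0$.

Now let $z\in\Theta$, and condition on the failure of all switches outside block $z$. This event has probability $\gamma$. With conditional probability at least $1-Kp$, all switches of block $z$ work. We claim that the distance is then $g_z^S(a,b)$.

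The failed switches may be deleted, since a path through $(s,t)$ costs only $L$. The nodes of $z$ may be identified with $s$, and those of $I\setminus z$ with $t$. The switch of block $z$ built for a pair $(a',b')$ now connects $a'$ to $b'$ at cost $g_z(a',b')$. Its other connections start at $t$ or end at $s$, where $g_z$ vanishes. Every direct arc of $G$ between nodes of $U$ costs at least the corresponding entry of $g_z$. This proves the claim.

All distances in question lie in $[0,L]$, so the error is at most $KpL\le\varepsilon_0$. ■

In Sections 2 and 3 we normalize $H$. We add isolated nodes, merge parallel arcs by taking the minimum cost, and give missing arcs the cost $\infty$. Then $H$ is the complete directed graph on a fixed set $V\supseteq T$ of $n$ nodes, with $m=n(n-1)$ independent costs. For an address $z$, let

$$\mathcal W_z=\{W\subseteq V: W\cap(I\cup\{s,t\})=z\cup\{s\}\},$$

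$$D_z=\operatorname{dist}_H^{S_z}(s,t)=\operatorname{dist}_H\bigl(z\cup\{s\},\,(I\setminus z)\cup\{t\}\bigr).$$

For every $W\in\mathcal W_z$, the distance $D_z$ is at least the smallest cost of an arc leaving $W$.

## 2. Lower Bounds for Small Reductions

In this section $L=1$, the set $\Theta$ contains all addresses, and $U=\{s,t\}\cup J$ with $|J|=q=k-r-2$. For a set $\Gamma$ of arcs on $U$, let

$$\mathcal C(\Gamma)=\{y\subseteq J:\text{no arc of }\Gamma\text{ leaves }y\cup\{s\}\}.$$

Each address receives an arc set $\Gamma_z$. We put $g_z(a,b)=0$ if $b$ can be reached from $a$ using $\Gamma_z$ and the arcs $(v,s)$, $(t,v)$ for $v\in U$. Otherwise we put $g_z(a,b)=1$.

The distributions in $H$ can carry unlimited information, so we cannot simply count the possible reductions. Instead we extract from $H$ a single ordering of its arcs.

**Definition.** Fix an address $z$ and an ordering $\omega=(e_1,\dots,e_m)$ of the arcs on $V$. For $0\le i\le m$, two members of $\mathcal W_z$ are *$i$-equivalent* if the same arcs among $e_1,\dots,e_i$ leave them. A *trace* is a family $\{W\cap J:W\in\mathcal K\}$, where $\mathcal K$ is an $i$-equivalence class for some $i$. A family $\mathcal C$ of subsets of $J$ is *$\kappa$-hard* for $(\omega,z)$ if some probability distribution on $\mathcal C$ gives mass at most $1/\kappa$ to every trace contained in $\mathcal C$.

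**Proposition 3.** *Let $\kappa\le2^n$. Suppose that for every ordering $\omega$ there is an address $z$ such that $\mathcal C(\Gamma_z)$ is $\kappa$-hard for $(\omega,z)$. Then every $\rho$-reduction of $G$ with at most $n$ nodes has $\rho\ge\kappa/(8n)$.*

**Proof.** We may assume $\rho\le2^n$. Take $H$ from Proposition 2 and put $\theta=2^{-4n}$. Call an arc $e$ *firm* at level $\tau>0$ if $\Pr[d(e)>\tau]\le\theta$. The set of firm arcs grows with $\tau$, so there is an ordering $\omega$ in which each such set is an initial segment. By *equivalence at level $\tau$* we mean the equivalence for that segment.

Choose $z$ for this ordering, write $\mathcal C=\mathcal C(\Gamma_z)$, and let $\nu$ be a distribution that shows hardness. Define the random family

$$\mathcal L_\tau=\{W\in\mathcal W_z:\text{every arc leaving }W\text{ costs more than }\tau\}.$$

Let $\mu$ be the product of Lebesgue measure in $\tau$ and the law of the costs. If $\mathcal L_\tau\ne\emptyset$, then $D_z>\tau$. Hence (1) gives

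$$\mu(\mathcal L_\tau\ne\emptyset)\le ED_z\le2. \tag{2}$$

For $y\subseteq J$, put $Y=\{s\}\cup z\cup y$. Apply (1) to $(a,b)=(s,t)$ with

$$S=\{(v,s):v\in y\}\cup\{(t,v):v\in J\setminus y\}.$$

The distance in (1) is then $\operatorname{dist}_H(Y,T\setminus Y)$. The value $g_z^S(s,t)$ is 1 for $y\in\mathcal C$ and 0 otherwise. It follows that

$$\mu(W\in\mathcal L_\tau)\le\varepsilon_0\qquad\text{if }W\in\mathcal W_z\text{ and }W\cap J\notin\mathcal C. \tag{3}$$

If $\operatorname{dist}_H(Y,T\setminus Y)>n\tau$, the nodes reachable from $Y$ on arcs of cost at most $\tau$ form a set $W\in\mathcal L_\tau$ with $W\cap J=y$. Hence

$$\mu(\text{some }W\in\mathcal L_\tau\text{ has }W\cap J=y)\ge\frac1{2n\rho}\qquad\text{for }y\in\mathcal C. \tag{4}$$

We now discard two exceptional events. The first is that $\mathcal L_\tau$ has two members that are inequivalent at level $\tau$. Then there are a set $W\in\mathcal L_\tau$ and a firm arc $e$, not leaving $W$, with $d(e)>\tau$. For fixed $\tau$, $W$ and $e$, the events $W\in\mathcal L_\tau$ and $d(e)>\tau$ are independent. By (2), the first event has measure at most $2\cdot2^nn^2\theta$.

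The second is that some $W\in\mathcal L_\tau$ is equivalent at level $\tau$ to a set $W'$ with $W'\cap J\notin\mathcal C$. At any level where $W$ and $W'$ are equivalent, an arc that leaves $W'$ but not $W$ is not firm. At such a level,

$$\Pr[W'\in\mathcal L_\tau]\ge\theta^m\Pr[W\in\mathcal L_\tau].$$

Summing over pairs and using (3), the second event has measure at most $4^n\theta^{-m}\varepsilon_0\le2^{-n^3}$. The two events together have measure at most $1/(4n2^n)\le1/(4n\rho)$.

Outside them, a nonempty $\mathcal L_\tau$ lies in one class whose trace is contained in $\mathcal C$. The family $\{W\cap J:W\in\mathcal L_\tau\}$ then has $\nu$-mass at most $1/\kappa$. Averaging (4) over $\nu$ and using (2), we get

$$\frac1{2n\rho}\le\frac2\kappa+\frac1{4n\rho}.$$

This is the claimed bound. ■

We first treat complete node removal.

**Proposition 4.** *There is a network with $k$ terminals, polynomially many arcs and costs in $\{0,1\}$, such that every $\rho$-reduction on the terminals alone has $\rho\ge2^k/k^7$.*

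**Proof.** Here $V=T$, so $\mathcal W_z$ can be identified with the cube of subsets of $J$. The $2q$ half-cubes are the families $\mathcal C(\{(s,j)\})$ and $\mathcal C(\{(j,t)\})$ for $j\in J$. We claim that for every $(\omega,z)$ one of them is $2^q/(2q)$-hard.

The partitions into classes become finer as $i$ grows. There is one class for $i=0$. For $i=m$ the classes are singletons, because $j\in W$ exactly when $(j,t)$ leaves $W$.

For each $y$, pick $y'\ne y$ in the last nonsingleton class that contains $y$. Assign to $y$ a half-cube that contains $y$ but not $y'$. Every nonsingleton class containing $y$ also contains $y'$. Thus $\{y\}$ is the only trace that contains $y$ and lies in the assigned half-cube. Some half-cube is assigned to at least $2^q/(2q)$ points, and the uniform distribution on these points proves the claim.

Let $r$ be the least even integer with $\binom r{r/2}\ge k^4$. Then $|\Theta|\le4k^4$ and $2^r=O(k^4\log k)$. Choose the half-cubes $\mathcal C(\Gamma_z)$ uniformly and independently. The probability that some ordering has no hard address is at most

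$$(k^2)!\,\exp\bigl(-k^4/(2q)\bigr)<1.$$

For a suitable choice, Proposition 3 gives $\rho\ge2^{k-r-2}/(16qk)\ge2^k/k^7$. ■

When extra nodes are allowed, we replace the single arcs by random bipartite graphs.

**Proposition 5.** *For $k\le n\le k^2$ there is a network with $k$ terminals, polynomially many arcs and costs in $\{0,1\}$, such that every $\rho$-reduction with at most $n$ nodes has*

$$\rho\ge\frac{2^{k^2/(1152n)}}{16n}.$$

**Proof.** Let $r$ be the least even integer with $\binom r{r/2}\ge k^5$. Choose disjoint sets $J_1,J_2\subseteq J$, both of size $h=\lfloor q/2\rfloor\ge k/3$, and put $\ell=\lfloor h^2/(128n)\rfloor$. If $\ell=0$, the claimed bound is below 1 and is trivial. So assume $\ell\ge1$.

Let $\Gamma$ contain each arc of $J_1\times J_2$ independently with probability $16n/h^2$. For fixed $(\omega,z)$, we show that $\mathcal C(\Gamma)$ is $2^\ell$-hard with probability at least $1/2$.

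For a trace $X$, let

$$B(X)=\bigcup_{y\in X}(y\cap J_1)\times(J_2\setminus y).$$

Then $X\subseteq\mathcal C(\Gamma)$ exactly when $\Gamma$ misses $B(X)$. If $|B(X)|>h^2/4$, this has probability at most $e^{-4n}$. There are at most $n^22^n$ traces, and $n^22^ne^{-4n}\le1/4$. Also, $\Pr[|\Gamma|>64n]\le1/4$ by Markov's inequality. Hence, with probability at least $1/2$, we have $|\Gamma|\le64n$ and every trace $X\subseteq\mathcal C(\Gamma)$ has $|B(X)|\le h^2/4$. Fix such a $\Gamma$.

Draw $\ell$ independent uniform pairs $(u_i,v_i)$ from $J_1\times J_2$, and let

$$y=\{u_1,\dots,u_\ell\}\cup\bigl(J_2\setminus\{v_1,\dots,v_\ell\}\bigr).$$

If $y\in X$, all $\ell$ pairs lie in $B(X)$. So $\Pr[y\in X]\le4^{-\ell}$ for every trace $X\subseteq\mathcal C(\Gamma)$.

Let $f$ be the fraction of $J_2$ that is joined by $\Gamma$ to some $u_i$. Then $Ef\le\ell|\Gamma|/h^2\le1/2$. By Jensen's inequality,

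$$\Pr[y\in\mathcal C(\Gamma)]=E\,(1-f)^\ell\ge2^{-\ell}.$$

The law of $y$ conditioned on $y\in\mathcal C(\Gamma)$ therefore shows $2^\ell$-hardness.

Choose the sets $\Gamma_z$ independently in this way. Since $(n^2)!\,2^{-k^5}<1$, some choice gives a hard address for every ordering. Proposition 3 yields $\rho\ge2^\ell/(8n)$. ■

## 3. Lower Bounds for Large Reductions

The argument above loses a factor $n$, so it says nothing about large reductions. We now use a different obstruction. We store a table that $H$ can imitate only when some arc cost is a moderate fraction of $D_z$. Independence confines such events to a few scales of cost, and a few scales cannot encode the set $\Theta$.

**Proposition 6.** *For $k\le n\le2^{k/8}$ there is a network with $k$ terminals, $n^{O(1)}$ arcs and costs in $\{0,\dots,k\}$, such that every $\rho$-reduction with at most $n$ nodes has $\rho\ge ck/\log k$.*

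**Proof.** We describe the table, prove three lemmas, and finish by counting.

Let $L$ be a perfect square. The graph of Gabber and Galil [6] on $L$ vertices is given by eight permutations, and all its nontrivial eigenvalues have absolute value at most $5\sqrt2$ [9, Theorem 8.2]. Let $\Sigma$ be the list of all $8^{12}$ products of twelve of these permutations, acting on $\{1,\dots,L\}$. The average $P$ of their permutation matrices satisfies $\|P-P_0\|_2\le1/4$, where every entry of $P_0$ is $1/L$.

Put $M=\lceil4\log L\rceil$. A *route* is a sequence $\xi=(\sigma_1,\dots,\sigma_M)\in\Sigma^M$. It moves $L$ tokens, with token $j$ starting at $x_0(j)=j$ and moving to $x_i(j)=\sigma_i(x_{i-1}(j))$. The pairs $(i,x)$ with $1\le i\le M$ and $1\le x\le L$ are called *slots*. Token $j$ *visits* the slots $(i,x_i(j))$. The first lemma is the usual estimate for walks on expanders [1, 9].

**Lemma 7.** *Mark at most a fraction $1/32$ of the slots. For a uniformly random route, the probability that some token visits only marked slots is at most $1/L$.*

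**Proof.** Let $\Pi_i$ be the coordinate projection onto the marked positions of layer $i$, and let $\alpha_i$ be their fraction. Then $\|\Pi_iP\|_2\le\min\{1,\sqrt{\alpha_i}+1/4\}$. At least half of the layers have $\alpha_i\le1/16$. A uniformly random token thus visits only marked slots with probability

$$\tfrac1L\,\mathbf 1^{\mathsf T}\Pi_MP\cdots\Pi_1P\,\mathbf 1\le2^{-M/2}\le L^{-2}.$$

The expected number of such tokens is at most $1/L$. ■

The set $U$ contains nodes $u_{i,x}$ and $v_{i,x}$ for $0\le i\le M$ and $1\le x\le L$, with $s=u_{0,1}$ and $t=v_{0,L}$. For each slot $(i,x)$ and each $\sigma\in\Sigma$, it also contains two *connectors* of type $(i,\sigma)$. The *parents* of one are $u_{i-1,x}$ and $u_{i,\sigma(x)}$. The parents of the other are $v_{i-1,x}$ and $v_{i,\sigma(x)}$.

A route $\xi$ defines heights by

$$\varphi_\xi(u_{i,x_i(j)})=j-1,\qquad\varphi_\xi(v_{i,x_i(j)})=j.$$

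A connector gets the smaller height of its parents, and any remaining nodes of $U$ get height 0. Every address in $\Theta$ stores the same table,

$$g(a,b)=\max_\xi\,\bigl(\varphi_\xi(b)-\varphi_\xi(a)\bigr)^+.$$

All heights lie between those of $s$ and $t$, so $g$ meets the requirements of Section 1. Moreover $g(s,t)=L$ and $g(u_{i,x},v_{i,x})=1$. The set $Z_0$ contains every pair (parent, connector) and every pair $(v_{0,j},u_{0,j+1})$.

Let $S(\xi)$ consist of the pairs (parent, connector) for the connectors of types $(i,\sigma_i)$, $1\le i\le M$. Both nodes of such a pair have the same height under $\varphi_\xi$. Hence $g^{S(\xi)}(s,t)=L$.

To fix the parameters, let $r$ be the least even integer with $\binom r{r/2}>2n^7k$. Then there are at most $8n^7k$ addresses and $r\le7k/8+O(\log k)$, so $|U|\ge k/9$. The construction needs $O(L\log L)$ nodes. We take the largest square $L$ for which it fits into $U$, so that $L=\Omega(k/\log k)$.

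Suppose that the network built from $\Theta$ has a $\rho$-reduction with at most $n$ nodes and $\rho\le L/274$. Take $H$ from Proposition 2. For a fixed $z\in\Theta$, write

$$D=D_z,\qquad D_{i,x}=\operatorname{dist}_H^{S_z}(u_{i,x},v_{i,x}),\qquad D(\xi)=\operatorname{dist}_H^{S_z\cup S(\xi)}(s,t).$$

By (1),

$$ED\le2L,\qquad ED_{i,x}\le2,\qquad ED(\xi)\ge\frac L{2\rho}\ge137. \tag{5}$$

Once the pairs in $S(\xi)$ are reversed, $u_{0,j}$ and $u_{i,x_i(j)}$ are joined in both directions at no cost. The same holds for $v_{0,j}$ and $v_{i,x_i(j)}$. Therefore, almost surely,

$$D(\xi)\le\min\Bigl\{D,\ \sum_{j=1}^L\min_{1\le i\le M}D_{i,x_i(j)}\Bigr\}. \tag{6}$$

Put $\eta=1/(nL^2)$. Let $A_z$ be the event that some arc $e$ of $H$ has $\eta D<d(e)\le D/2$.

**Lemma 8.** *For $z\in\Theta$ we have $E[D\,\mathbf 1_{A_z}]\ge5$.*

**Proof.** Consider an outcome outside $A_z$, and mark the slots with $D_{i,x}>D/2$. For an unmarked slot, a shortest path uses only arcs of cost at most $\eta D$, so $D_{i,x}\le D/L^2$.

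If more than a fraction $1/32$ of the slots are marked, then $D\le64\operatorname{avg}D_{i,x}$, where the average is over slots. Otherwise, Lemma 7 and (6) give $D(\xi)\le D/L$ for all but a fraction $1/L$ of the routes, and hence $\operatorname{avg}_\xi D(\xi)\le2D/L$. For almost every outcome, therefore,

$$\operatorname{avg}_\xi D(\xi)\le64\operatorname{avg}D_{i,x}+\frac{2D}L+D\,\mathbf 1_{A_z}.$$

Taking expectations and using (5) gives $137\le128+4+E[D\,\mathbf 1_{A_z}]$. ■

For $\tau>0$ and $W\subseteq V$, define

$$f_\tau(W)=\tau\prod_{e\text{ leaves }W}\Pr[d(e)\ge\tau/n],\qquad\lambda=\frac{\eta^2}{2^{n+1}n^4L}.$$

**Lemma 9.** *There is a set $\mathcal T$ of at most $n^4L$ positive numbers such that an address $z$ is in $\Theta$ if and only if $f_\tau(W)\ge\lambda$ for some $\tau\in\mathcal T$ and some $W\in\mathcal W_z$.*

**Proof.** Call $x>0$ *critical* for an arc $e$ if

$$\Pr[\eta x\le d(e)\le x]>\frac1{n^2L}.$$

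For each arc, choose a maximal family of critical values whose intervals $[\eta x,x]$ are pairwise disjoint. Such a family has fewer than $n^2L$ members. Let $\mathcal T$ consist of the left endpoints of all the chosen intervals. By maximality, every critical value lies in $[\tau,\tau/\eta^2]$ for some $\tau\in\mathcal T$. The set $\mathcal T$ does not depend on $z$.

Let $z\in\Theta$. Write $D^e$ for the value of $D$ when $d(e)$ is replaced by 0. It is independent of $d(e)$. If $\eta D<d(e)\le D/2$, then $0<D/2\le D^e\le D$, and so $\eta D^e\le d(e)\le D^e$. Conditioning on the other costs gives

$$E\bigl[D\,\mathbf 1\{\eta D<d(e)\le D/2,\ D^e\text{ not critical for }e\}\bigr]\le\frac{2\,ED^e}{n^2L}\le\frac4{n^2}.$$

Sum this over the arcs and compare with Lemma 8. The outcomes in which $x\le D\le2x$ for some critical value $x$ contribute at least 1 to $ED$. In these outcomes $D\in[\tau,2\tau/\eta^2]$ for some $\tau\in\mathcal T$. Hence there is a $\tau\in\mathcal T$ with

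$$\frac{2\tau}{\eta^2}\Pr[D\ge\tau]\ge\frac1{n^4L}.$$

If $D\ge\tau$, the nodes reachable from $z\cup\{s\}$ on arcs of cost below $\tau/n$ form a member of $\mathcal W_z$. Every arc leaving it costs at least $\tau/n$. There are at most $2^n$ candidates for this set, so one of them has $f_\tau(W)\ge\lambda$.

If $z\notin\Theta$, then (1) gives $f_\tau(W)\le n\,ED_z\le n\varepsilon_0<\lambda$ for all $\tau>0$ and all $W\in\mathcal W_z$. ■

We return to Proposition 6 and count the families $\{W\subseteq V:f_\tau(W)\ge\lambda\}$ that can arise from any $H$ and $\tau$. We use the argument of Chow [4]. Zero probabilities in $f_\tau$ can be replaced by sufficiently small positive numbers without changing the family. After taking logarithms, the family has the form $\{W:\psi(\mathbf c_W)\ge0\}$. Here $\psi$ is affine and $\mathbf c_W\in\{0,1\}^m$ indicates the arcs leaving $W$.

Such a family is determined by its cardinality and by the sum of its vectors $\mathbf c_W$. Indeed, suppose $\mathcal F\ne\mathcal F'$ agree in these data. Then the function $\psi$ that defines $\mathcal F$ has equal sums over the nonempty families $\mathcal F\setminus\mathcal F'$ and $\mathcal F'\setminus\mathcal F$. But the first sum is nonnegative and the second is negative.

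There are consequently at most $(2^n+1)^{m+1}\le2^{n^3+1}$ such families. By Lemma 9, the number of sets $\Theta$ that admit the supposed reduction is at most

$$2^{(n^3+1)n^4L}\le2^{2n^7k}.$$

By the choice of $r$, there are more nonempty sets of addresses than this. Some $\Theta$ therefore forces $\rho>L/274$, which proves Proposition 6. ■

Wallace and Wets also make use of knowing which terminals are supply nodes and which are demand nodes. Such knowledge does not remove the obstruction.

**Corollary 10.** *The lower bounds of Propositions 4–6 also hold for networks with $k$ supply terminals and $k$ demand terminals and for reductions with at most $n+k$ nodes, even if the reduction need only be valid for external flows with the prescribed signs.*

**Proof.** Attach to each old terminal $v$ a supply terminal $v^+$ and a demand terminal $v^-$, by arcs $(v^+,v)$ and $(v,v^-)$ of cost 0. Represent $\beta$ by the supply $N+\beta(v)$ at $v^+$ and the demand $N$ at $v^-$, where $N=\|\beta\|_1$. The cost is unchanged.

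In any reduction, $v^+$ almost surely reaches $v^-$ at no cost. The argument of Proposition 1, with $N$ units in place of one, shows that the cost in the reduction equals that of $\beta$ after each pair $v^+,v^-$ is identified. This identification gives a reduction of the original network with at most $n$ nodes and the same factor. ■

## 4. Reductions That Nearly Attain the Bounds

For a table $g$ on $T$ and $\emptyset\ne Y\subsetneq T$, put

$$g(Y)=\min\{g(a,b):a\in Y,\ b\notin Y\}.$$

A *preorder* is a reflexive, transitive relation $R$ on $T$. A set is *closed* if no pair of $R$ leaves it. Let $\operatorname{def}(\beta,R)$ be the maximum of $\beta(Y)$ over the closed sets $Y$. It is nonnegative, since $\emptyset$ is closed. The following elementary facts are proved in Appendix A.

**Proposition 11.** *Let $g$ be a table on $T$.*

*(i) Each term $\beta(Y)^+g(Y)$ is at most $Q(\beta,g)$. Conversely, $Q(\beta,g)$ is at most the sum of these terms over some $k-1$ or fewer distinct sets $Y$.*

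*(ii) If $g$ is 0 on a preorder $R$ and 1 elsewhere, then $Q(\beta,g)=\operatorname{def}(\beta,R)$.*

*(iii) Let $R_\tau$ be the preorder generated by the pairs with $g\le\tau$, and let $\Psi(\beta)=\int_0^\infty\operatorname{def}(\beta,R_\tau)\,d\tau$. Then $\Psi(\beta)\le Q(\beta,g)\le(k-1)\Psi(\beta)$.*

*(iv) There is a set $\mathcal B$ of at most $2^{k^2}$ external flows with the following property. Every $\beta$ can be written as $\sum_i\lambda_i\beta_i$, with $\lambda_i\ge0$ and $\beta_i\in\mathcal B$, so that $Q(\beta,g)=\sum_i\lambda_iQ(\beta_i,g)$ for all tables $g$ at once.*

Now let $G$ be any network. For the analysis, add an arc of cost $1+\sum_ed(e)$ for every ordered pair of terminals. This does not change $Q$ at any feasible $\beta$, because a simple residual cycle through a new arc has positive cost. Let $g$ be the resulting random table of distances between terminals. Put $\mathcal E(\beta)=E\,Q(\beta,g)$, and let $Z$ be the preorder of pairs on which $g$ vanishes almost surely.

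If $\mathcal E(\beta)=0$, then $\beta$ can be routed along pairs of $Z$. Indeed, by independence there is a positive probability that all arcs of $G$ whose cost is not almost surely zero have positive cost at once.

Call a network *compatible* if its costs are bounded, its terminals can all reach one another, and the pairs of $Z$ are always at distance zero. Call a function $\Phi$ *attainable with $n$ nodes* if its values on $\mathcal B$ can be approximated arbitrarily well by $\mathcal E_H$, for compatible networks $H$ with at most $n$ nodes. Positive multiples of an attainable function are attainable.

**Proposition 12.** *If $\Phi$ is attainable with $n$ nodes and $\Phi\le\mathcal E\le\rho\Phi$ on $\mathcal B$, then $G$ has a $\rho'$-reduction with at most $n$ nodes for every $\rho'>\rho$.*

**Proof.** Where $\mathcal E$ vanishes, so does $\mathcal E_H$ for every compatible $H$. At the finitely many other points of $\mathcal B$, the ratio $\mathcal E_H/\Phi$ can be made as close to 1 as we wish. A slight scaling of the costs then gives $\mathcal E_H\le\mathcal E\le\rho'\mathcal E_H$ on $\mathcal B$. Proposition 11(iv) extends these inequalities to all $\beta$. ■

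The next step is importance sampling in the manner of Langberg and Schulman [13].

**Proposition 13.** *For $0<\varepsilon<1$ there are $N=\lceil3k^22^k/\varepsilon^2\rceil$ tables $g_1,\dots,g_N$, all vanishing on $Z$, such that*

$$\Bigl|\sum_jQ(\beta,g_j)-\mathcal E(\beta)\Bigr|\le\varepsilon\,\mathcal E(\beta)\qquad\text{for all }\beta\in\mathcal B.$$

**Proof.** Let $\sigma(g)=\sum_Yg(Y)/Eg(Y)$, summed over the sets with $Eg(Y)>0$. Its mean $\bar\sigma$ is at most $2^k$. Proposition 11(i) gives $\beta(Y)^+Eg(Y)\le\mathcal E(\beta)$, and then $Q(\beta,g)\le\sigma(g)\mathcal E(\beta)$ almost surely. If $\bar\sigma=0$, take zero tables.

Otherwise, draw $N$ independent tables from the law with density $\sigma/\bar\sigma$ relative to that of $g$. When $\mathcal E(\beta)>0$, the variable $Q(\beta,g)/(\sigma(g)\mathcal E(\beta))$ lies in $[0,1]$ and has mean $1/\bar\sigma$ under this law. By the Chernoff bound, its sample mean has relative error above $\varepsilon$ with probability at most

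$$2\exp\bigl(-\varepsilon^2N/(3\bar\sigma)\bigr)\le2e^{-k^2}.$$

Some sample is therefore accurate for all such $\beta\in\mathcal B$. Multiply each sampled table $g$ by $\bar\sigma/(N\sigma(g))$. When $\mathcal E(\beta)=0$ all terms vanish, because the tables vanish on $Z$. ■

Rare events allow us to add one term at a time without adding nodes. Consider a directed graph in which the terminals can all reach one another and which has an arc for every pair of distinct nodes in $Z$. Call a nonempty arc set $F$ *admissible* if it contains none of the arcs for $Z$ and, for every $e\in F$, the terminals can still all reach one another after $F\setminus\{e\}$ is deleted. Let $\mathbf 1_F$ be the cost vector that is 1 on $F$ and 0 elsewhere.

**Proposition 14.** *Every finite nonnegative combination of the functions $Q(\cdot,\mathbf 1_F)$, with $F$ admissible, is attainable on the given graph.*

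**Proof.** Start with all costs zero. Suppose $H$ is a compatible network on the graph in which the arcs for $Z$ cost zero. We show how to add a term $\gamma Q(\cdot,\mathbf 1_F)$. Let $B$ bound the cost of every simple path in $H$. Give each arc of $F$, independently and with probability $p$, the surcharge $\gamma p^{-|F|}$.

With probability tending to 1 as $p\to0$, no arc is surcharged. If some but not all arcs of $F$ are surcharged, admissibility shows that the cost is at most $B\|\beta\|_1$. This case has probability at most $|F|p$. With probability $p^{|F|}$ all arcs of $F$ are surcharged, and the cost is then within $B\|\beta\|_1$ of $\gamma p^{-|F|}Q(\beta,\mathbf 1_F)$.

The expected cost therefore tends to $\mathcal E_H(\beta)+\gamma Q(\beta,\mathbf 1_F)$. For each fixed $p$ the new costs are bounded and independent, so the step can be repeated. ■

**Proposition 15.** $\rho(k,k)\le2^k$.

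**Proof.** Use the complete directed graph on $T$. If $Eg(Y)>0$, the set $F$ of arcs leaving $Y$ is admissible, and $Q(\beta,\mathbf 1_F)=\beta(Y)^+$. Hence

$$\Phi(\beta)=2^{-k}\sum_Y\beta(Y)^+\,Eg(Y)$$

is attainable with $k$ nodes. Proposition 11(i) gives $\Phi\le\mathcal E\le2^k\Phi$, and Proposition 12 applies. ■

Extra nodes let a rare event select an entire subgraph. A directed graph containing $T$ *realizes* a preorder $R$ if $R$ is the reachability relation between terminals in one of its spanning subgraphs.

**Proposition 16.** *Fix a directed graph containing $T$, with $n_0$ nodes and $m_0$ arcs. Every finite nonnegative combination of functions $\operatorname{def}(\cdot,R)$, where each $R$ contains $Z$ and is realized by this graph, is attainable with $n_0+4m_0+2$ nodes.*

**Proof.** Add two nodes $o$ and $o'$. Replace each arc $(a,b)$ by four new nodes $w,w',x,x'$ and the arcs

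$$(a,w),\ (w,w'),\ (w',b),\quad(x,w),\ (w',x'),\quad(o,x),\ (x,o'),\ (o,x'),\ (x',o').$$

Then add $(o,o')$, the arcs $(v,o)$ and $(o',v)$ for all $v\in T$, and the arcs for $Z$.

Take a subgraph that realizes $R$. Let $F$ consist of

- the arc $(o,o')$;
- the arcs $(o,x)$ and $(x',o')$, for each arc kept in the subgraph;
- the arcs $(w,w')$, $(x,o')$ and $(o,x')$, for each arc dropped.

Delete $F$. The nodes reachable from $o$ are $o$ itself, the nodes $x,w$ of dropped arcs, and the nodes $x'$ of kept arcs. The nodes that reach $o'$ are $o'$ itself, the nodes $w',x'$ of dropped arcs, and the nodes $x$ of kept arcs. Neither group contains a terminal, so no path between terminals meets them. Reachability between terminals is thus exactly $R$.

Every arc of $F$ goes from the first group to the second. Restoring any one of them connects all terminals through $o$ and $o'$. Hence $F$ is admissible, and under the costs $\mathbf 1_F$ the distances between terminals are 0 on $R$ and 1 elsewhere. Now apply Propositions 11(ii) and 14. ■

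**Proposition 17.** *We have $\rho(k,4k^2)\le k-1$. For every integer $1\le\Delta\le k$ and every $n\ge Ck\Delta\log k$,*

$$\rho(k,n)\le(k-1)(k+1)^{k/\Delta}.$$

**Proof.** Apply Proposition 11(iii) to each table from Proposition 13. Each integral is a finite nonnegative combination of functions $\operatorname{def}(\cdot,R)$ with $R\supseteq Z$. After scaling, their sum $\Phi$ satisfies

$$\Phi\le\mathcal E\le(k-1)\frac{1+\varepsilon}{1-\varepsilon}\,\Phi\qquad\text{on }\mathcal B.$$

The complete directed graph on $T$ realizes every preorder, and $k+4k(k-1)+2\le4k^2$. Propositions 12 and 16, with $\varepsilon\to0$, give the first assertion.

For the second, we split each $R$ into sparse pieces by branching of the kind introduced by Kleitman and Winston [11]. Keep disjoint sets $A,B\subseteq T$, initially empty, such that $A$ and $T\setminus B$ are closed. Call the remaining terminals *free*. While some free $v$ has at least $\Delta$ other free successors, or at least $\Delta$ other free predecessors, branch in two. In one branch add $v$ and its successors to $A$. In the other add $v$ and its predecessors to $B$.

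Both branches fix a free node. One of them, which we designate as long, fixes more than $\Delta$. A path in the branching tree thus has at most $k$ steps, of which at most $k/\Delta$ are long. So there are at most $(k+1)^{k/\Delta}$ leaves.

At a leaf, let $R'$ be generated by $T\times A$, by $B\times T$, and by the pairs of $R$ between free nodes. Then $R'\supseteq R$. Every closed set $Y$ of $R$ satisfies $A\subseteq Y\subseteq T\setminus B$ at some leaf, and it is closed for the $R'$ of that leaf. Hence $\operatorname{def}(\beta,R)$ is the maximum of $\operatorname{def}(\beta,R')$ over the leaves. Replacing this maximum by the average loses a factor of at most $(k+1)^{k/\Delta}$.

It remains to realize all the $R'$ in one small graph. For $N$ a power of two, the network of Beneš [2] has $N$ inputs, $N$ outputs and size $O(N\log N)$, and it routes every bijection from inputs to outputs on node-disjoint directed paths. Take $k\Delta\le N<2k\Delta$. Give each terminal arcs to $\Delta$ inputs of its own and arcs from $\Delta$ outputs of its own. The pairs between distinct free nodes have in- and out-degrees below $\Delta$, so they can be routed on disjoint paths. Two more nodes, joined to all terminals in both directions, provide $T\times A$ and $B\times T$. This graph has size $O(k\Delta\log k)$, and Propositions 12 and 16 finish the proof. ■

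With exponentially many nodes, each sampled table can have a block of its own.

**Proposition 18.** *For $0<\varepsilon\le1$ and $n\ge Ck^42^k/\varepsilon^2$ we have $\rho(k,n)\le1+\varepsilon$.*

**Proof.** Take $g_1,\dots,g_N$ from Proposition 13 with accuracy $\varepsilon/4$, and put $K=k(k-1)$. By Proposition 12, it is enough to show that $\sum_jQ(\cdot,g_j)$ is attainable with $k+2KN$ nodes.

We may add an arbitrarily small positive constant to all entries outside $Z$. This preserves the triangle inequality, since $Z$ is transitive. Let $B$ bound all entries, and put $M_j=p^{-K(j-1)}$. For small $p$, the tables $M_jg_j$ are nondecreasing in $j$.

For each ordered pair $a\ne b$ of terminals, block $j$ has two nodes $w,w'$ and the following arcs:

- $(a,w)$ with cost $M_jg_j(a,b)$, and $(w',b)$ with cost 0;
- $(v,w)$ and $(w',v)$ with cost $M_jB$, for every $v\in T$;
- a switch $(w,w')$, which costs $M_NB$ if it fails and 0 otherwise.

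The switches of block $N$ never fail, which makes the network compatible. The others fail independently with probability $p$.

Let $j$ be the first block with a working switch. Every three-arc path between terminals costs at least the corresponding entry of $M_jg_j$. Hence all distances between terminals lie between $M_jg_j$ and $2M_jB$. They equal $M_jg_j$ if every switch of block $j$ works.

For fixed $j$, all switches of the earlier blocks fail with probability $1/M_j$. Independently, all switches of block $j$ work with probability at least $1-Kp$. The outcomes with first block $j$ therefore contribute $Q(\beta,g_j)+O(KpB\|\beta\|_1)$ to the expected cost. Sum over $j$ and let $p\to0$. ■

We collect the results.

**Theorem 19.** *There are absolute constants $c,C>0$ such that the following hold for all sufficiently large $k$, for uncapacitated networks and reductions with independent nonnegative costs of finite mean.*

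*(a) $2^k/k^7\le\rho(k,k)\le2^k$.*

*(b) If $k\le n\le k^2$, then $ck^2/n\le\log\rho(k,n)\le Ck^2(\log k)^2/n$.*

*(c) If $4k^2\le n\le2^{k/8}$, then $ck/\log k\le\rho(k,n)\le k-1$.*

*(d) If $0<\varepsilon\le1$ and $n\ge Ck^42^k/\varepsilon^2$, then $\rho(k,n)\le1+\varepsilon$.*

**Proof.** Part (a) is Propositions 4 and 15, part (c) is Propositions 6 and 17, and part (d) is Proposition 18.

For (b), Proposition 6 gives $\rho(k,n)^3\ge16k^2\ge16n$. Multiplying this by the bound of Proposition 5 gives $\rho(k,n)^4\ge2^{k^2/(1152n)}$. For the upper bound, let $C_1\ge1$ be the constant of Proposition 17. If $n<C_1k\log k$, use (a). Otherwise use Proposition 17 with $\Delta=\lfloor n/(C_1k\log k)\rfloor$. ■

## Appendix A

Here we prove Proposition 11. By linear programming duality,

$$Q(\beta,g)=\max\Bigl\{\sum_v\beta(v)\pi(v):\ \pi(a)-\pi(b)\le g(a,b)\text{ for all }a,b\Bigr\}.$$

Take an optimal $\pi$. Let $Y_1,\dots,Y_l$, with $l\le k-1$, be its proper nonempty upper level sets. Let $\gamma_i>0$ be the least value of $\pi$ on $Y_i$ minus its greatest value outside $Y_i$. Then

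$$Q(\beta,g)=\sum_i\gamma_i\,\beta(Y_i),\qquad\gamma_i\le g(Y_i). \tag{7}$$

(i) At least $\beta(Y)^+$ units must leave $Y$, each at cost at least $g(Y)$. The converse follows from (7).

(ii) A proper nonempty closed set has $g(Y)=1$, so (i) gives $Q\ge\operatorname{def}$. In (7), each $Y_i$ has $g(Y_i)>0$ and is therefore closed. Also $\sum_i\gamma_i=\max\pi-\min\pi\le1$. Hence $Q\le\operatorname{def}$.

(iii) Any flow that meets $\beta$ carries at least $\operatorname{def}(\beta,R_\tau)$ units on arcs of cost above $\tau$. Integrating over $\tau$ gives $\Psi\le Q$. A set $Y$ is closed for $R_\tau$ whenever $\tau<g(Y)$, so $\beta(Y)^+g(Y)\le\Psi(\beta)$. Now use (i).

(iv) The hyperplanes $\beta(Y)=0$ divide the $(k-1)$-dimensional space of external flows into closed pointed cones. Let $\mathcal B$ contain one vector on each of their extreme rays. Each ray lies on a line determined by $k-2$ of the hyperplanes, so $|\mathcal B|\le2\cdot2^{k(k-2)}\le2^{k^2}$.

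Fix a table and a full-dimensional cone. At an interior point of the cone, take a spanning-tree basis that is primal and dual feasible. The basic flows have the form $\beta(Y)$, so they remain nonnegative throughout the cone. The basis stays optimal, and $Q(\cdot,g)$ is linear on the cone. Writing $\beta$ in terms of the extreme rays of a cone that contains it proves the assertion. ■
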